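# Linear-Time Learning of Output Tier-Based Strictly k-Local Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that for every $k\ge 2$, the Output Tier-based Strictly $k$-Local (OTSL$_k$) functions, total or partial, can be learned from positive data in linear time when the tier is unknown. Earlier tier-inducing learners for these functions require $k=2$ and take quintic or quadratic time. Our characteristic samples are worst-case optimal up to an absolute constant. Over fixed alphabets, the learner also returns a tier and an OTSL$_k$ transducer in linear time and data. When the alphabets are part of the input, the function is still learned in linear time, and so is the tier if $k=2$, but producing a tier is NP-hard for every $k\ge3$.

## 1 Introduction

In this paper, we study how to learn an Output Tier-based Strictly $k$-Local (OTSL$_k$) function whose tier is unknown. Such a function decides what to write by consulting the last $k-1$ output symbols that lie in a designated subalphabet, the tier (Heinz et al., 2011; Burness and McMullin, 2019). We give a linear-time learner that works for every $k$ and does not require the function to be total.

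The class is motivated by long-distance phonology. In Georgian, for instance, the suffix /-uri/ is pronounced with [l] when the nearest preceding liquid is [r], so that /aprik'-uri/ becomes [aprik'uli] while /kartl-uri/ remains [kartluri] (Odden, 1994). No bounded window of segments is sure to contain the trigger, but a window of one symbol on the tier of liquids is.

Burness and McMullin (2019) proved that the total OTSL$_2$ functions over fixed alphabets are identifiable in polynomial time and data, using a learner that induces the tier in quintic time. They left open the cases of larger $k$, partial functions, and multiple tiers. They later lowered the time for 2-local functions to quadratic (Burness and McMullin, 2021b) and treated a restricted multi-tier class (Burness and McMullin, 2021a).

The other relevant learners address different problems. When the tier is supplied, an adaptation of the algorithm of Chandlee et al. (2015) takes quadratic time for any $k$. OSTIA (Oncina et al., 1993) learns all total subsequential functions in cubic time, but identifies neither a tier nor a partial domain. The linear-time learner of Jardine et al. (2014) must be given the transition graph, which for output-local functions depends on the target. Jardine and McMullin (2017) induce tiers for every $k$, but for stringsets.

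Tier induction for $k=2$ rests on the fact that the union of two valid tiers is valid, which can fail for larger $k$. We therefore learn the function first and look for a tier afterwards. This is possible because, whatever the tier, two different states of the minimal transducer can be told apart within $k-1$ input symbols.

Let $\sigma$ be the size of the input alphabet, and suppose that the minimal transducer has $n$ states and writes at most $\ell$ symbols per transition. We prove the following.

1. Given $k$, every OTSL$_k$ function is learned in time linear in the sizes of the sample and the alphabets, with a constant independent of $k$. A characteristic sample of $6n\sigma^k$ pairs suffices. Over fixed alphabets and for fixed $k$, an OTSL$_k$ transducer is obtained in linear time and data (Theorem 3).
2. In the worst case, any learner needs $n\sigma^k/6$ pairs, even if it is told the tier (Theorem 4).
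3. When the alphabets vary, a tier is found in linear time if $k=2$ or $\ell\le1$. For $k\ge3$ and $\ell=2$, no polynomial-time learner returns a tier unless P = NP (Theorems 3 and 5).

Section 2 fixes notation, and Section 3 proves the properties on which the learner relies. Section 4 considers how to find a tier for a known function. Section 5 contains the algorithm, its analysis, and the lower bounds. Section 6 discusses related classes, including those with multiple tiers, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Strings and sets

The input and output alphabets are $\Sigma$ and $\Delta$, with $\sigma=\mathtt{card}(\Sigma)\ge2$. Throughout, $k\ge2$. The empty string is $\lambda$, and $\mathtt{lcp}(X)$ is the longest common prefix of a nonempty set $X$. If $w=uv$, then $u^{-1}w=v$. We write $w\lhd w'$ if $w$ is shorter than $w'$, or has the same length and is alphabetically earlier.

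Running times refer to a unit-cost random access machine, with symbols coded as consecutive integers. We use the fact that strings of total length $m$ over $\{1,\dots,b\}$ can be sorted lexicographically in time $O(m+b)$ (Aho et al., 1974, Section 3.2).

### 2.2 Functions and transducers

A *function* is a partial map $f$ from $\Sigma^*$ to $\Delta^*$ with nonempty domain $\mathtt{dom}(f)$. We identify it with its set of input-output pairs. A string is *live* for $f$ if it is a prefix of a member of $\mathtt{dom}(f)$. The symbols $\rtimes$ and $\ltimes$ mark the two ends of an input.

**Definition 1.** (Prefix function and tails) *For live $w$, let*
$$f^p(w)=\mathtt{lcp}\{f(wy)\mid wy\in\mathtt{dom}(f)\},\qquad \mathtt{tails}_f(w)=\{(y,v)\mid f(wy)=f^p(w)v\}.$$
*We write $w\sim w'$ if $w$ and $w'$ are live and have the same tails.*

**Definition 2.** (Contribution and row) *Let $w$ be live. If $a\in\Sigma$ and $wa$ is live, then $\mathtt{cont}_f(a,w)=f^p(w)^{-1}f^p(wa)$. If $w\in\mathtt{dom}(f)$, then $\mathtt{cont}_f(\ltimes,w)=f^p(w)^{-1}f(w)$. Other contributions are undefined. The row $\mathtt{row}_f(w)$ is the partial map $a\mapsto\mathtt{cont}_f(a,w)$ on $\Sigma\cup\{\ltimes\}$.*

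**Remark 1.** If $(y,v)\in\mathtt{tails}_f(w)$, then $v$ is the concatenation of the successive contributions of the symbols of $y\ltimes$. Conversely, for $a\in\Sigma$, $\mathtt{cont}_f(a,w)$ is the longest common prefix of the strings $v$ with $(ay,v)\in\mathtt{tails}_f(w)$, and removing it from them gives $\mathtt{tails}_f(wa)$. Hence $w\sim w'$ implies that $\mathtt{row}_f(w)=\mathtt{row}_f(w')$, and that $wx\sim w'x$ whenever $wx$ is live.

Our *transducers* are the delimited subsequential transducers of Jardine et al. (2014), with the two delimiter states left uncounted. A single $\rtimes$-transition enters the start state. Each state has at most one transition for each $a\in\Sigma$, and at most one $\ltimes$-transition, which ends an accepting path. Every transition writes a string in $\Delta^*$. The size $|\mathcal T|$ is the number of states and transitions plus the total length of these strings.

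A transducer is *trim* if every state lies on an accepting path. A trim transducer for $f$ is *onward* if it has written $f^p(w)$ after reading $\rtimes w$, for each live $w$.

A function is *subsequential* if $\sim$ has finitely many classes. Its *canonical transducer* $\mathcal M_f$ has the classes $[w]$ as states. It writes $f^p(\lambda)$ on entering $[\lambda]$, moves from $[w]$ to $[wa]$ on $a$, and writes the contributions of the symbols it reads. By Remark 1, it is well defined, trim and onward, and computes $f$. In any trim onward transducer $\mathcal T$ for $f$, strings reaching the same state are equivalent and transitions write contributions, so $|\mathcal M_f|\le|\mathcal T|$.

We let $n$ be the number of states of $\mathcal M_f$ and $\ell$ the greatest length written by one transition. The $\lhd$-least member of a class $q$ is its *earliest string* $w_q$. By Remark 1, prefixes of earliest strings are earliest strings, so $|w_q|\le n-1$.

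### 2.3 Strict locality and tiers

For $\Theta\subseteq\Delta$, the string $\mathtt{Suff}^{k-1}_\Theta(u)$ consists of the last $k-1$ symbols of $u$ that belong to $\Theta$, or all of them if there are fewer. We call it the $\Theta$-*suffix* of $u$. The next definition is that of Burness and McMullin (2019), with the quantifiers ranging over the strings on which $f^p$ is defined.

**Definition 3.** (OTSL functions) *A set $\Theta\subseteq\Delta$ is a $k$-tier for $f$ if, for all live $w$ and $w'$,*
$$\mathtt{Suff}^{k-1}_\Theta(f^p(w))=\mathtt{Suff}^{k-1}_\Theta(f^p(w'))\ \Rightarrow\ w\sim w'.$$
*The function is OTSL$_k$ if it has a $k$-tier, and OSL$_k$ if $\Delta$ is one.*

An OTSL$_k$ function thus has $n\le D$, where $D=\mathtt{card}(\Delta^{\le k-1})$. An *OTSL$_k$ transducer* is a set $\Theta\subseteq\Delta$ together with a trim onward transducer whose current state is always the $\Theta$-suffix of what it has written.

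## 3 Useful properties of OTSL$_k$ functions

Throughout this section, $f$ has a $k$-tier $\Theta$. The first lemma is the counterpart for functions of a familiar property of tier-based stringsets (see Lambert and Rogers, 2020).

**Lemma 1.** (Self-loops) *If $wa$ is live and $\mathtt{cont}_f(a,w)$ contains no symbol of $\Theta$, then $wa\sim w$.*

*Proof.* The strings $f^p(wa)$ and $f^p(w)$ have the same $\Theta$-suffix. □

Call a row *thin* if it is defined on exactly one symbol and that symbol is not $\ltimes$.

**Lemma 2.** (Branching) *No row of $f$ is thin.*

*Proof.* Suppose that $\mathtt{row}_f(w)$ is defined only on $a\in\Sigma$. Every extension of $w$ in $\mathtt{dom}(f)$ then extends $wa$. So $f^p(wa)=f^p(w)$, and $wa\sim w$ by Lemma 1. But the shortest completion of $wa$ to a member of $\mathtt{dom}(f)$ is one symbol shorter than that of $w$, so their tails differ. □

**Definition 4.** (Profile) *For live $w$,*
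$$\mathtt{prof}_f(w)=\{(x,\mathtt{row}_f(wx))\mid |x|\le k-2\text{ and }wx\text{ is live}\}.$$

Profiles do not mention the tier. The next theorem shows that they nevertheless determine the state, even though the symbols responsible for that state may lie arbitrarily far back. It parallels the bound on distinguishing strings in definite automata (cf. Perles et al., 1963).

**Theorem 1.** *If $f$ is OTSL$_k$ and $w,w'$ are live, then $w\sim w'$ if and only if $\mathtt{prof}_f(w)=\mathtt{prof}_f(w')$.*

*Proof.* Equivalent strings have equal profiles by Remark 1. Now let $w\not\sim w'$. Call $x$ *separating* if $wx$ and $w'x$ are both live and have different rows.

A separating string exists. Otherwise, induction on $|x|$ shows that $wx$ is live exactly when $w'x$ is, and that their rows then agree. Remark 1 would give $w\sim w'$.

Let $x=a_1\cdots a_j$ be a shortest separating string. No proper prefix of $x$ is separating, so for each $i\le j$ we may put
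$$u_i=\mathtt{cont}_f(a_i,wa_1\cdots a_{i-1})=\mathtt{cont}_f(a_i,w'a_1\cdots a_{i-1}).$$
Suppose that some $u_i$ contains no tier symbol, and let $x'$ be $x$ with $a_i$ deleted. Lemma 1 and Remark 1 give both $wx'\sim wx$ and $w'x'\sim w'x$. Then $x'$ is separating, contrary to minimality. So every $u_i$ contains a tier symbol.

Both $f^p(wx)$ and $f^p(w'x)$ end in $u_1\cdots u_j$. If $j\ge k-1$, they have the same $\Theta$-suffix, so $wx\sim w'x$ and $x$ is not separating. Hence $j\le k-2$, and the two profiles differ at $x$. □

For $k=2$, a profile is a single row. In the Georgian example, the two classes are told apart by whether /r/ contributes [r] or [l].

## 4 Finding a tier for a known function

The learner of Section 5 produces $\mathcal M_f$. Here we determine the cost of passing from $\mathcal M_f$ to a tier.

**Lemma 3.** (Tier test) *Given $\mathcal M_f$ and $\Theta$, one can decide in time $O(kD|\mathcal M_f|)$ whether $\Theta$ is a $k$-tier, and if so build an OTSL$_k$ transducer for $f$.*

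*Proof.* Explore the pairs $([w],\mathtt{Suff}^{k-1}_\Theta(f^p(w)))$, starting from $w=\lambda$ and following the transitions of $\mathcal M_f$. Stop with failure as soon as one suffix occurs with two states. By Definition 3, this happens exactly when $\Theta$ is not a $k$-tier. At most $D$ pairs are expanded, each in time $O(k|\mathcal M_f|)$. If there is no failure, the suffixes found and the transitions followed form the required transducer. □

In two cases no search through the subsets of $\Delta$ is needed. The first uses the elimination strategy of Burness and McMullin (2019), applied here to $\mathcal M_f$ rather than to a sample.

**Lemma 4.** *If $f$ is OTSL$_2$, its largest 2-tier can be computed from $\mathcal M_f$ in time $O(|\mathcal M_f|+\mathtt{card}(\Delta))$.*

*Proof.* Ignore the $\ltimes$-transitions. A set $\Theta$ is a 2-tier exactly when:

1. every $\Sigma$-transition that writes no symbol of $\Theta$ is a self-loop;
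2. transitions whose outputs have the same last $\Theta$-symbol have the same target.

Necessity follows from Lemma 1 and Definition 3. For sufficiency, condition 1 makes $[w]$ the target of the last transition that wrote a tier symbol, or the start state if there was none. By condition 2, this state is determined by $\mathtt{Suff}^1_\Theta(f^p(w))$.

Begin with $\Theta=\Delta$. While two transitions violate condition 2 with last tier symbol $t$, remove $t$. Every 2-tier $\Omega$ stays inside $\Theta$, since if $t\in\Omega\subseteq\Theta$, the same two transitions would violate condition 2 for $\Omega$. At termination, $\Theta$ satisfies condition 2, and it inherits condition 1 from any such $\Omega$.

To implement this, give each transition a pointer to its last $\Theta$-symbol and keep the transition in a list for that symbol. Mark a symbol when a newcomer to its list has a different target from the first member. On removing a marked symbol, move the pointers in its list leftwards and refile those transitions that still have a $\Theta$-symbol. Pointers never move right, which gives the time bound. □

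**Lemma 5.** *Let $f$ be OTSL$_k$, and suppose that each transition of $\mathcal M_f$, other than the $\ltimes$-transitions, writes at most one symbol. Let $\Theta_0$ be the set of symbols written by $\Sigma$-transitions that are not self-loops. Then $\Theta_0$ is the smallest $k$-tier for $f$.*

*Proof.* Let $\Theta$ be any $k$-tier. By Lemma 1, each $\Sigma$-transition that is not a self-loop writes exactly one symbol, and $\Theta_0\subseteq\Theta$.

Take live strings $w,w'$ such that $f^p(w)$ and $f^p(w')$ have the same $\Theta_0$-suffix. Delete the letters of $w$ and $w'$ whose transitions write no symbol of $\Theta_0$. These transitions are self-loops, so the classes and the $\Theta_0$-suffixes are unchanged. We may therefore assume that $f^p(w)=uv$ and $f^p(w')=uv'$, where $u=f^p(\lambda)$ and $v,v'\in\Theta_0^*$.

If $u\in\Theta_0^*$, the $\Theta$-suffixes equal the $\Theta_0$-suffixes. Otherwise $u$ is one symbol outside $\Theta_0$, so either $v=v'$ or the two share a suffix of length $k-1$. In each case the $\Theta$-suffixes agree, and $w\sim w'$. □

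The problem becomes hard as soon as $k\ge3$ and a transition may write two symbols.

**Theorem 2.** *Fix $k\ge3$, and let the alphabets be part of the input. Deciding from $\mathcal M_f$ whether $f$ is OTSL$_k$ is NP-complete. This holds with $\ell=2$, both for total functions and for finite functions whose pairs are all listed.*

*Proof.* Membership in NP follows from Lemma 3. For hardness, take a 3-CNF formula in which each clause has three distinct variables. The alphabet $\Delta$ contains the literals and the auxiliary symbols introduced below.

For each variable and each clause we build a *gadget*. This is a pair of paths of $k-1$ transitions, each leaving the start state and continuing through new states. Each gadget has its own symbols $\alpha,\beta,\gamma_1,\gamma_2,\dots$, and each of its transitions reads its own input letter. For a variable $x$, the successive outputs on the two paths are
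$$\alpha,\ \ x\bar x,\ \ \gamma_1,\dots,\gamma_{k-3}\qquad\text{and}\qquad\beta,\ \ x\bar x,\ \ \gamma_1,\dots,\gamma_{k-3}.$$
For a clause $L_1\vee L_2\vee L_3$, they are
$$\alpha\bar L_1,\ \ L_2\gamma_1,\ \ \gamma_2,\dots,\gamma_{k-2}\qquad\text{and}\qquad\beta\bar L_1,\ \ L_3\gamma_1,\ \ \gamma_2,\dots,\gamma_{k-2}.$$
When $k=3$, each path has only its first two transitions.

Add a state $\bot$ and an input letter $e$. Every state $p\ne\bot$ moves to $\bot$ on $e$, writing its own symbol $\#_p$. The $\rtimes$-transition writes $\lambda$, and every state has a $\ltimes$-transition writing $\lambda$.

Let $f$ be the function computed. The transducer is trim and onward, and its rows differ at $e$, so it is $\mathcal M_f$. The domain has $2(n-1)$ strings, so $f$ can be listed in polynomial time.

*Suppose that $\Theta$ is a $k$-tier.* By Lemma 1, every gadget transition writes a tier symbol. In the gadget for $x$, all the $\gamma_i$ and at least one of $x,\bar x$ are therefore in $\Theta$. If both were, the two paths would end in different states with the same $\Theta$-suffix $x\bar x\gamma_1\cdots\gamma_{k-3}$. So declaring the literals in $\Theta$ true defines an assignment.

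If a clause were false, we would have $\bar L_1\in\Theta$ and $L_2,L_3\notin\Theta$. Lemma 1 would put all of its $\gamma_i$ in $\Theta$. Its two paths would then end in different states with the same $\Theta$-suffix $\bar L_1\gamma_1\cdots\gamma_{k-2}$. Hence the assignment satisfies the formula.

*Suppose that an assignment satisfies the formula.* Let $\Theta$ consist of the true literals and all auxiliary symbols. We show that the $\Theta$-suffix $s$ of the output determines the state.

- If $s=\lambda$, the state is the start state. If $s$ ends in some $\#_p$, it is $\bot$.
- If $s$ ends in a symbol $\gamma_i$ of a clause gadget, this symbol gives the gadget and the position on the path. Since $i\le k-2$, $s$ includes the tier symbol preceding $\gamma_1$. On one path, this is the first of $L_2,\bar L_1,\alpha$ that lies in $\Theta$. On the other, it is the first of $L_3,\bar L_1,\beta$ that lies in $\Theta$. These coincide only if the clause is false, so $s$ also gives the path.
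- Otherwise the state lies on a variable path or is the first new state of a clause path. At most $k-1$ tier symbols have been written, so $s$ begins with the $\alpha$ or $\beta$ that identifies the path. On a variable path, $|s|$ gives the position.

Thus $\Theta$ is a $k$-tier.

For a total function, send every missing $\Sigma$-transition of every state $p$, including $\bot$, to $\bot$ with output $\#_p$. Both directions of the argument are unchanged. □

## 5 Learning OTSL functions

### 5.1 Learning paradigm

We work with identification in the limit from positive data (Gold, 1967), under the efficiency conditions of de la Higuera (1997).

**Definition 5.** (Sample) *A sample of $f$ is a finite nonempty set $S\subseteq f$. Its size is $\|S\|=\sum_{(w,u)\in S}(|w|+|u|+1)$.*

**Definition 6.** (Identification) *A sample $C$ of $f$ is characteristic for a learner if the learner returns a representation of $f$ on every sample $S$ with $C\subseteq S\subseteq f$. The learner identifies a class if every member has a characteristic sample. It does so in polynomial (linear) time and data if its running time is polynomial (linear) in $\|S\|$, and each represented function has a characteristic sample of size polynomial (linear) in that of the representation.*

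Burness and McMullin (2019) treat $\Sigma$, $\Delta$ and $k$ as fixed. Unless we explicitly do the same, the constants in our bounds are absolute.

### 5.2 Learning without the tier

A sample $S$ is itself a function, so $S^p$ and $\mathtt{row}_S$ are defined. Together they describe the onward prefix tree of Oncina et al. (1993); a prefix tree also underlies the faster tier induction of Burness and McMullin (2021b).

The Profile Function Inference Algorithm (PFIA), shown as Algorithm 1, traverses this tree breadth-first, in the manner of Chandlee et al. (2015). It creates a state whenever it meets a new profile. Identifying states by their behaviour to a bounded depth is an idea of Biermann and Feldman (1972), and Theorem 1 supplies a depth that works for all tiers at once. Before computing profiles, the algorithm cuts the tree at thin rows, which by Lemma 2 can only reflect missing data. This step makes the running time independent of $k$.

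```
Data: a sample S and an integer k ≥ 2
Result: a transducer

ρ(w) ← row_S(w) for every w that is live for S
for each w such that ρ(w) is thin do                  (pruning)
    make ρ(w) empty and discard all proper extensions of w
for each retained w do
    π(w) ← {(x, ρ(wx)) : |x| ≤ k−2 and wx is retained}

create the state λ, entered on ⋊ with output S^p(λ)
Rep(π(λ)) ← λ;  Queue ← (λ)
while Queue is not empty do
    remove the first string w from Queue
    for each a ∈ Σ with ρ(w)(a) defined, in alphabetical order, do
        if Rep(π(wa)) is undefined then
            create the state wa and append it to Queue
            Rep(π(wa)) ← wa
        add a transition from w to Rep(π(wa)) on a, writing ρ(w)(a)
    if ρ(w)(⋉) is defined then
        add a ⋉-transition from w, writing ρ(w)(⋉)
return the transducer
```

**Algorithm 1:** PFIA

### 5.3 Theoretical results

We bound the running time, prove convergence, and then bound the data. The target $f$ is any OTSL$_k$ function.

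**Lemma 6.** (Linear time) *On every sample $S$, the PFIA runs in time $O(\|S\|+\sigma+\mathtt{card}(\Delta))$ and returns a transducer of size $O(\|S\|)$.*

*Proof.* Sort the strings $w\ltimes$ with $w\in\mathtt{dom}(S)$ and build their prefix tree, with ordered lists of children. It has at most $\|S\|$ edges.

We compute $S^p$ from the leaves upwards. Each node stores a pointer to one sample output below it, and the length of the longest common prefix of all outputs below it. If its children store $(u_1,m_1),\dots,(u_j,m_j)$, the node stores $u_1$ and the minimum of $m_1,\dots,m_j$ and the numbers $|\mathtt{lcp}\{u_1,u_i\}|$ for $i\ge2$. The comparison with $u_i$ costs $O(1+|u_i|)$, and $u_i$ is not passed upwards. The total cost is therefore $O(\|S\|)$.

Label each edge with the corresponding contribution of $S$. The labels on the path to the leaf $w\ltimes$ concatenate to a suffix of $S(w)$, and every edge lies on such a path. So the labels have total length at most $\|S\|$. Sort them and number them, giving equal labels the same number. Pruning takes one further traversal.

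Let $N(w)$ be the number of sample inputs with prefix $w$. After pruning, the subtree at a retained string $w$ has at most $N(w)$ leaves. Each internal node either has at least two children or has a leaf as its only child. The subtree thus has at most $3N(w)$ nodes.

Encode $\pi(w)$ by a bracketed depth-first listing of the top $k-1$ levels of edges of this subtree, recording the input symbol and label number of each edge. Two listings are equal exactly when the values of $\pi$ are. Their total length, and the time to produce them, is at most a constant times
$$\sum_wN(w)=\sum_{(x,u)\in S}(|x|+1)\le\|S\|.$$
Sort and number the listings, so that Rep can be stored as an array. The main loop then handles each edge of the tree at most once. □

Let $W_j$ be the set of strings $w_qy$ that are live for $f$, where $q$ is a state of $\mathcal M_f$ and $|y|\le j$. Since earliest strings are closed under prefixes, every proper prefix of a member of $W_k$ lies in $W_{k-1}$.

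**Definition 7.** (Seed) *A sample $S$ of $f$ is a seed if, for every $w\in W_k$:*

1. *$w$ is live for $S$, and $S^p(w)=f^p(w)$;*
2. *if $w\in\mathtt{dom}(f)$, then $w\in\mathtt{dom}(S)$.*

**Lemma 7.** (Profile convergence) *If $S$ is a seed, then every $w\in W_1$ is retained and satisfies $\pi(w)=\mathtt{prof}_f(w)$.*

*Proof.* Let $v\in W_{k-1}$ and $a\in\Sigma$. If $va$ is live for $f$, it lies in $W_k$, and item 1 gives $\mathtt{cont}_S(a,v)=\mathtt{cont}_f(a,v)$. If not, it is not live for $S$ either. Items 1 and 2 give the same conclusions for $\ltimes$. Thus $\mathtt{row}_S(v)=\mathtt{row}_f(v)$.

By Lemma 2, none of these rows is thin. So all of $W_k$ is retained, and $\rho=\mathtt{row}_f$ on $W_{k-1}$. Now let $w\in W_1$ and $|x|\le k-2$. If $wx$ is live for $f$, it lies in $W_{k-1}$. Otherwise it is absent from the tree. The claim follows. □

**Lemma 8.** (Transducer convergence) *If $S$ is a seed, the PFIA returns $\mathcal M_f$, with each state $q$ named $w_q$.*

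*Proof.* Say that $\lambda$ is *examined* first, and that $wa$ is examined when the inner loop looks up $\pi(wa)$. The traversal is breadth-first and alphabetical, so strings are examined in $\lhd$-order. We show by induction that each examined string lies in $W_1$ and becomes a state exactly when it is an earliest string. This holds for $\lambda$.

Any later examined string $v$ extends a state by one letter, so it lies in $W_1$ by induction. By Lemma 7 and Theorem 1, $\pi(v)$ is new exactly when no existing state is equivalent to $v$. Put $q=[v]$.

If $v=w_q$, no earlier string is equivalent to it, so it becomes a state. Otherwise all prefixes of $w_q$, including $w_q$ itself, are earliest strings preceding $v$. Once one of them is a state, the next is examined, by Lemma 7. This happens before $v$ is examined, so that prefix also becomes a state, by the induction hypothesis. Hence $w_q$ is already a state, and $v$ does not become one.

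The same argument along prefixes shows that every $w_q$ eventually becomes a state. By Lemma 7, its transitions write $\mathtt{row}_f(w_q)$, and its transition on $a$ enters the earliest string of $[w_qa]$. Finally, $S^p(\lambda)=f^p(\lambda)$. □

**Lemma 9.** (Characteristic sample) *Every seed is a characteristic sample for the PFIA.*

*Proof.* Let $S$ be a seed and $S\subseteq S'\subseteq f$. For $w\in W_k$, the string $f^p(w)$ is a prefix of $(S')^p(w)$, which is a prefix of $S^p(w)=f^p(w)$. So $S'$ is a seed, and Lemma 8 applies. □

**Lemma 10.** (Size of a seed) *There is a seed with at most $6n\sigma^k$ pairs and size at most $6n\sigma^k(\ell+1)(3n+k)$.*

*Proof.* We have $\mathtt{card}(W_k)\le n(1+\sigma+\dots+\sigma^k)\le2n\sigma^k$. Fix $w\in W_k$. The outputs of the accepting paths from $[w]$ have longest common prefix $\lambda$. So either one such path writes $\lambda$, or two write strings with different first symbols.

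In the first case, remove the cycles from the path. In the second, remove from each path the cycles before its first nonempty output and those after it, which preserves the first symbol written. We obtain one or two strings $wy\in\mathtt{dom}(f)$ with $|y|\le2n-1$, whose images have longest common prefix $f^p(w)$. Put their pairs in the sample, together with $(w,f(w))$ if it exists.

The result is a seed with at most three pairs for each $w$. Each input has length at most $(n-1)+k+(2n-1)$, so it is processed by at most $3n+k$ transitions. Each pair therefore adds at most $(\ell+1)(3n+k)$ to the size. □

**Theorem 3.** *Let $k\ge2$.*

1. *Given $k$ but no tier, the PFIA identifies the OTSL$_k$ functions, total or partial, by their canonical transducers. It runs in time $O(\|S\|+\sigma+\mathtt{card}(\Delta))$. Each target has a characteristic sample with at most $6n\sigma^k$ pairs and size at most $6n\sigma^k(\ell+1)(3n+k)$.*
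2. *If $k=2$, or if the targets satisfy the hypothesis of Lemma 5, a $k$-tier is identified within the same bounds.*
3. *For fixed $\Sigma$, $\Delta$ and $k$, the OTSL$_k$ functions, total or partial, are identifiable by OTSL$_k$ transducers in linear time and data.*

*Proof.* Part 1 follows from Lemmas 6, 8, 9 and 10. For part 2, apply the procedure of Lemma 4 or Lemma 5 to the output of the PFIA. Both take linear time on any transducer.

For part 3, run the procedure of Lemma 3 on that output for each $\Theta\subseteq\Delta$, and return the first transducer obtained. This takes time $O(2^{\mathtt{card}(\Delta)}kD\|S\|)$, which is now $O(\|S\|)$. On a seed, the result is an OTSL$_k$ transducer for $f$.

On other samples, every test may fail, or the result may not be trim and onward. In those cases, return a fixed OTSL$_k$ transducer. The check takes constant time: there are at most $D$ states, and a trim transducer is onward unless, from some state, the outputs of all accepting paths begin with one and the same symbol.

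Finally, $n\le D$ is bounded, and $\ell\le|\mathcal M_f|\le|\mathcal T|$ for every OTSL$_k$ transducer $\mathcal T$ computing $f$. The seed of Lemma 10 therefore has size $O(|\mathcal T|)$. □

### 5.4 Lower bounds

Our bounds on data use the tell-tale argument of Angluin (1980), in the following form.

**Lemma 11.** *If a learner identifies both $f$ and $g\subsetneq f$, then every characteristic sample of $f$ contains a pair outside $g$.*

*Proof.* Otherwise its union with a characteristic sample of $g$ would be a sample on which the learner must return both functions. □

In particular, the learner must be given some bound on $k$. Every sample of the identity on $\Sigma^*$ is contained in the identity on some $\Sigma^{\le j}$, which is OSL$_{j+1}$. An upper bound is enough, since a $k$-tier is also a $(k+1)$-tier.

**Theorem 4.** *Let $k,\sigma\ge2$, $\ell\ge1$, $r\ge k$, and $n=2r+k$. There are an output alphabet and an OSL$_2$ function $f$ with parameters $n$ and $\ell$ for which the following holds. For any learner that identifies the OSL$_k$ functions over these alphabets, total and partial, every characteristic sample of $f$ has at least $n\sigma^k/6$ pairs and size at least $(\ell+1)n^2\sigma^k/18$.*

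*Proof.* Choose $c\in\Sigma$, and let
$$Z=\{c^iz_1\cdots z_k\mid r\le i<2r,\ z_1,\dots,z_k\in\Sigma,\ z_1\ne c\}.$$
The domain of $f$ is the set of prefixes of members of $Z$. Using distinct output symbols $C_i$, $A_{i,a}$ and $B_{j,a}$, put
$$f(c^i)=C_1^\ell\cdots C_i^\ell,\qquad f(c^iz_1\cdots z_j)=f(c^i)\,A_{i,z_1}B_{2,z_2}\cdots B_{j,z_j}.$$
The domain is closed under prefixes and $f$ preserves prefixes, so $f^p=f$.

There is one class for each $c^i$ with $0\le i<2r$, and one for each $j$ with $1\le j\le k$. These $n$ classes are distinct because their longest completions have different lengths. The last output symbol determines the class, so $f$ is OSL$_2$.

For $v\in Z$, let $g_v$ be $f$ without the pair $(v,f(v))$. Its domain is still closed under prefixes, so $g_v^p$ agrees with $f$ there. We claim that $g_v$ is OSL$_k$. Take $w,w'\in\mathtt{dom}(g_v)$ whose images have the same $\Delta$-suffix.

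- Suppose that one of them, say $w$, is a prefix of $v$. It is a proper prefix, so the suffix is empty, or ends in some $C_i$, or ends in a complete block $A_{i,z_1}B_{2,z_2}\cdots B_{j,z_j}$ with $j\le k-1$. In each case the suffix determines the whole input, so $w'=w$.
- If neither is a prefix of $v$, their tails under $g_v$ are their tails under $f$, and these are equal.

This proves the claim. By Lemma 11, every characteristic sample of $f$ contains $(v,f(v))$ for all $v\in Z$. Since $r\ge n/3$, there are $r(\sigma-1)\sigma^{k-1}\ge n\sigma^k/6$ such pairs. Each has size at least $(\ell+1)r\ge(\ell+1)n/3$. □

For these parameters, Theorem 3 uses at most $6n\sigma^k$ pairs, of total size at most $24(\ell+1)n^2\sigma^k$. Both bounds are thus optimal up to absolute constants, even among learners that know the tier to be $\Delta$.

The exhaustive search in part 3 of Theorem 3 is exponential in $\mathtt{card}(\Delta)$. Under standard assumptions, this too is unavoidable.

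**Theorem 5.** *Fix $k\ge3$, and let the alphabets be part of the input. Unless P = NP, no polynomial-time learner identifies the OTSL$_k$ functions together with a $k$-tier, however large its characteristic samples may be. Under the Exponential Time Hypothesis, there is an $\varepsilon>0$ such that no such learner runs in time $2^{\varepsilon\,\mathtt{card}(\Delta)}$ times a polynomial. Both statements hold already for targets with $\ell=2$.*

*Proof.* Given a formula, build the finite function $f$ of Theorem 2. Run the learner on $S=f$, stopping it if it exceeds its time bound, and test any tier it returns using Lemma 3.

If the formula is satisfiable, then $f$ is OTSL$_k$ and $S$ contains every characteristic sample of $f$, so the test succeeds. Otherwise no tier passes the test. This decides satisfiability.

Moreover, $\mathtt{card}(\Delta)$ is linear in the number $m$ of variables and clauses. The Exponential Time Hypothesis implies that, for some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta m})$ (Impagliazzo et al., 2001). Arranging for three distinct variables per clause increases $m$ by only a constant factor, so the second statement follows. □

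## 6 Discussion

The method applies beyond the OTSL class. Say that a subsequential function has *horizon $k$* if it satisfies the conclusion of Theorem 1.

**Corollary 1.** *With pruning omitted, the PFIA identifies the functions of horizon $k$ in time $O(k\|S\|+\sigma+\mathtt{card}(\Delta))$, with the data bounds of Lemma 10.*

*Proof.* Lemmas 7–10 use the OTSL property only through Theorem 1 and Lemma 2, and the latter is needed only to justify pruning. Without pruning, each edge occurs in at most $k-1$ of the listings in Lemma 6. □

One application is to the tier-based synchronized strictly $k$-local functions of Hao and Bowers (2019), who left the complexity of learning them open. In our notation, their tier is a set of *actions* $(a,\mathtt{cont}_f(a,w))$, and the last $k-1$ actions on the tier determine the tails. Here any initial output is assigned to $\rtimes$. The proof of Theorem 1 goes through with "$u_i$ contains a tier symbol" replaced by "$(a_i,u_i)$ is on the tier". The subsequential members of this class, which include the input tier-based strictly $k$-local functions, therefore have horizon $k$.

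A second application is to the 2-local strongly target-specified functions of Burness and McMullin (2021a). Here each $b\in\Sigma\cup\{\ltimes\}$ has its own tier $\Theta_b$, and $\mathtt{Suff}^1_{\Theta_b}(f^p(w))$ determines $\mathtt{cont}_f(b,w)$. For partial functions, we take it to determine also whether this contribution is defined.

Suppose that $w$ and $w'$ have the same row and that $a$ contributes $u$ after both. If $u$ contains a symbol of $\Theta_b$, then $wa$ and $w'a$ yield the same last $\Theta_b$-symbol. If not, reading $a$ leaves the contribution of $b$ unchanged on both sides. So $wa$ and $w'a$ have the same row, and induction gives $w\sim w'$. These functions have horizon 2 and are learned in linear time.

Now consider arbitrary sets of tiers, whose suffixes jointly determine the tails (Burness and McMullin, 2020). Such a function has at most $H=D^{2^{\mathtt{card}(\Delta)}}$ states. A shortest separating string never repeats a pair of states, so the function has horizon $H^2+1$. For fixed alphabets and $k$, Corollary 1 again gives linear time and data, although the constants are enormous. They cannot be made polynomial in the alphabet, even for two tiers.

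**Proposition 1.** *For every $r\ge1$, there is an OSL$_2$ function $f$ with $\sigma=2$, $\mathtt{card}(\Delta)=2r$ and $|\mathcal M_f|=O(r)$ such that, for any learner identifying the partial two-tier 2-local functions, every characteristic sample of $f$ has at least $2^r$ pairs.*

*Proof.* Define $f(a_1\cdots a_j)=\langle1,a_1\rangle\cdots\langle j,a_j\rangle$ on $\{0,1\}^{\le r}$. For $v\in\{0,1\}^r$, let $g_v$ be $f$ without $(v,f(v))$. The tails of $w$ under $g_v$ depend only on $|w|$ and on whether $w$ is a prefix of $v$. The last symbol on the tier $\Delta$ gives $|w|$. The suffix on the tier $\{\langle i,1-v_i\rangle\mid 1\le i\le r\}$ is empty exactly when $w$ is a prefix of $v$. So every $g_v$ is in the class, and Lemma 11 applies. □

This confirms, for partial functions over varying alphabets, the conjecture of Burness and McMullin (2021a) that unrestricted sets of tiers resist efficient learning.

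Two limitations remain. First, Definition 3 requires the domain of a partial function to be governed by the same tier window as its outputs. The restriction of a phonological process to an arbitrary lexicon need not have this property. Second, Theorem 4 relies on partial functions. If the target is known to be total, OSTIA avoids the factor $\sigma^k$ in the data, though with a larger time bound.

## 7 Conclusion

We have shown that the state of an OTSL$_k$ function is determined by its behaviour on the next $k-1$ input symbols. This yields a linear-time learner for every $k$, for partial as well as total functions, with worst-case optimal characteristic samples and no prior knowledge of the tier. Over fixed alphabets, a tier can be recovered in linear time as well. Over varying alphabets, recovering a tier is NP-hard from $k=3$ onwards, even though learning the function remains easy. We leave open whether total targets can be learned in linear time from data polynomial in $k$, and which further multi-tier classes have a small horizon.
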